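# Deception and Mate Choice: The Droste–Jansen–Wegener Hypothesis for Genetic Algorithms with Uniform Crossover

Claude

*Autonomous unpublished manuscript*

**Abstract**

Droste, Jansen, and Wegener (2002) hypothesized that no reasonable search heuristic can move far against the hints of a symmetric decreasing function. They inferred that a MAXSAT instance of Papadimitriou should defeat all such heuristics. We refute the hypothesis. A genetic algorithm with uniform crossover, mutation probability $1/n$, weak selection, and a large polynomial population optimizes every symmetric function with distinct level values in $n+1$ generations, provided that it mates individuals of equal fitness. If mate choice may inspect the strings and the history, a heuristic without selection can simulate any black box algorithm with polynomially many evaluations per query. In the other direction, we prove the hypothesis for generational genetic algorithms with random mating and uniform crossover. This holds for every population size, every crossover probability, every adaptive monotone selection rule, and all mutation probabilities between $n^{-1-1/120}$ and $1/2$. For linear ranking and large populations we locate the boundary between the two behaviors up to a factor $n^{o(1)}$.

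## 1 Introduction

A randomized search heuristic decides where to look next from the function values it has seen. By the No Free Lunch theorem (Wolpert and Macready (1997)), no way of doing so is superior on average over all functions. Droste, Jansen, and Wegener (2002) showed that each heuristic already fails on some functions of low complexity. They then asked for more: a single natural function on which all reasonable heuristics fail. Their candidate is a MAXSAT instance due to Papadimitriou (1994). Its hardness follows from a hypothesis expressing the usual idea of deception: if fewer ones are always better, a reasonable heuristic will not reach strings with many ones. They proved this for simulated annealing and for evolution strategies, neither of which uses crossover.

For populations evolving by mutation, general lower bound methods are now available (Lehre (2010), Doerr (2021)). With crossover, the ancestry of an individual is no longer a path, and much less is known. Oliveto and Witt (2015) treat the Simple Genetic Algorithm on ONEMAX with population size at most $n^{1/4-\varepsilon}$. Sutton and Witt (2021) treat steady-state algorithms with no or weak selection. We know of no earlier lower bound of this kind covering all population sizes and all monotone selection rules.

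Some heuristics are designed to resist deception, for example fitness uniform selection (Hutter and Legg (2006)) and frequency fitness assignment (Weise, Wu, Li, and Chen (2021)). They favor bad individuals whose fitness is rare, so the hypothesis does not apply to them. Crossover is known to give exponential gains on specially constructed functions (Jansen and Wegener (2005)), and choosing distant mates helps on jump functions (Opris and Antipov (2026)). These results do not contradict the hypothesis either.

We show that its truth depends on something it does not mention, namely which of the selected individuals are paired. Section 2 gives the definitions. In Section 3 we refute the hypothesis by a genetic algorithm with weak selection and a large polynomial population whose mates have equal fitness. That such *assortative mating* increases the variance of an additive trait is classical (Wright (1921), see also Crow and Felsenstein (1968)), and it has been tried in genetic algorithms (De, Pal, and Pal (1998)). The difficulty is to control a finite population over a linear number of generations. Rabani, Rabinovich, and Sinclair (1998) compare finite and infinite populations under random mating. For fitness-dependent mating we use an exact identity which shows that sampling errors do not build up.

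Sections 4 and 5 prove the hypothesis for generational algorithms with random mating, uniform crossover, and mutation probability at least $n^{-1-1/120}$. Thus two algorithms that differ only in the pairing of parents can need polynomial time and time $\exp(n^{\Omega(1)})$, respectively, on the same classical functions. Section 6 determines the threshold for linear ranking and large populations. We have not tried to optimize the exponents.

## 2 The Hypothesis and a Scenario for Genetic Algorithms

We maximize functions $f:\{0,1\}^n\to\mathbb R$, and $n$ is always sufficiently large. The *level* $|x|$ is the number of ones of $x$, and $d$ is the Hamming distance. A symmetric function $f(x)=g(|x|)$ is *separating* if $g$ is injective, and *decreasing* if $g$ is strictly decreasing. For a fixed $\varepsilon\in(0,1/2)$, we call $x$ *remote* if $|x|\ge(1/2+\varepsilon)n$.

**Hypothesis 1 (Droste, Jansen, and Wegener).** *Given a reasonable heuristic, a value $\varepsilon$, and a sequence of symmetric decreasing functions, there are $\alpha,\beta>0$ such that the first $\exp(o(n^\alpha))$ search points include a remote one with probability at most $\exp(-\Omega(n^\beta))$.*

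The word "reasonable" is explained there by three criteria. The heuristic favors no region in advance, it prefers to work with points of higher fitness, and it prefers to search near these points. We consider the following algorithms.

**Scenario 1 (Generational Genetic Algorithm).** *The parameters are the population size $N$, the mutation probability $p\le1/2$, and $r,a\ge0$ with $r+a\le1$. Generation $0$ consists of $N$ independent uniform strings.*

*After generation $X_{t,1},\dots,X_{t,N}$ has been evaluated, a selection rule specifies a probability distribution $w_t$ on its members. The rule may be randomized and may depend on the whole history, including the strings. It has to be **monotone**: $f(X_{t,j})>f(X_{t,k})$ implies $w_t(j)\ge w_t(k)$.*

*The $N$ children are produced independently. For each child, a parent $x$ is drawn from $w_t$. Its mate $y$ is*

- *with probability $r$, an independent draw from $w_t$ (random mating),*
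- *with probability $a$, a draw from $w_t$ conditioned on $f(y)=f(x)$ (assortative mating),*
- *otherwise $x$ itself (no crossover).*

*Independently for each position, the child takes the bit of $x$ or of $y$ with probability $1/2$ each, and this bit is then flipped with probability $p$.*

The case $a=0$ is the standard genetic algorithm with crossover probability $r$. It includes proportional, tournament, ranking, and $(\mu,\lambda)$ selection, with arbitrary tie-breaking.

All these algorithms meet the three criteria if selection uses only fitness values. They are then invariant under the automorphisms of the cube. The law of $(x,y)$ is symmetric, so *both* parents have the monotone distribution $w_t$. Finally, the probability of a child $z$ is nonincreasing in $d(z,x)+d(z,y)$.

A selection rule has *pressure at most $s$* if individuals of equal fitness get equal probabilities and all probabilities lie in $[(1-s)/N,(1+s)/N]$. An example is *linear ranking with pressure $s$*. With probability $s$ it returns the better of two uniform draws, breaking ties at random, and otherwise it returns one uniform draw. For $s>0$ it strictly prefers better individuals.

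We write $\rho=pn$ and $\theta=1-2p$. Given the parents, the child $z$ satisfies

$$\mathrm E|z|-\frac n2=\theta\Big(\frac{|x|+|y|}2-\frac n2\Big),\tag{1}$$

$$\mathrm E\,e^{\lambda(|z|-\mathrm E|z|)}\le e^{\lambda^2(d(x,y)/8+\rho)}\qquad(|\lambda|\le1).\tag{2}$$

For (2), note that the bits are independent. A position where the parents differ contributes the factor $\cosh(\lambda/2)\le e^{\lambda^2/8}$. Any other position contributes at most $e^{p\lambda^2}$.

## 3 A Reasonable Heuristic Which Is Not Deceived

**Theorem 1 (Assortative Mating Theorem).** *Let $f$ be separating, let $a=1-r$, and let selection have pressure at most $s$, where $r,s\le1/2$. If*

$$N\ge n^{17+24\rho}\,e^{5(r+s)n},\tag{3}$$

*then with probability $1-\exp(-\Omega(n^4))$ each of the levels $0,\dots,n$ occurs in one of the generations $0,\dots,n+1$.*

We first study an idealized Markov chain $k_0,k_1,\dots$ on the levels. It starts at the level of a uniform string. From $k$ it moves to the level of a child of two independent uniform strings of level $k$. Let $\Pi$ be its transition matrix.

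**Lemma 1.** *For each level $k^*$ there is some $t\le n+1$ with $\Pr(k_t=k^*)=\Omega(n^{-2-12\rho})$.*

**Proof.** Let $J_t=\min(k_t,n-k_t)$. Suppose that $J_t=j$ and, by symmetry, that both parents have $j$ zeros. Their distance $2m$ has expectation $2j(n-j)/n\ge j$. Crossover produces $j-m+\mathrm{Bin}(2m,1/2)$ zeros. Mutation independently flips $\rho$ bits on average. For $0\le\lambda\le3$, Jensen's inequality gives

$$\mathrm E(e^{-\lambda J_{t+1}}\mid J_t=j)\ge e^{-\lambda\rho-\lambda j}\cosh(\lambda/2)^j\ge e^{-\lambda\rho}\,e^{-(\lambda-\lambda^2/12)j}.$$

Here we used $\cosh(\lambda/2)\ge1+\lambda^2/8\ge e^{\lambda^2/12}$ on this interval. The numbers $\lambda_u=12/(u+4)$ satisfy $\lambda_u-\lambda_u^2/12\le\lambda_{u+1}$. Hence

$$\mathrm E\,e^{-3J_n}\ge e^{-\rho(\lambda_0+\dots+\lambda_{n-1})}e^{-\lambda_nn/2}\ge e^{-6}(1+n/3)^{-12\rho}.$$

Two uniform $j$-sets with $j\le n/2$ are disjoint with probability $\binom{n-j}j/\binom nj\ge\binom{2j}j^{-1}\ge4^{-j}$. If the zeros of the parents are disjoint, crossover removes all of them with probability $4^{-j}$. No bit mutates with probability at least $4^{-\rho}$. So $\Pr(J_{n+1}=0\mid J_n)\ge4^{-\rho}e^{-3J_n}$, and by symmetry

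$$\Pr(k_{n+1}=n)=\Omega(n^{-12\rho}).$$

By symmetry again, assume $k^*\ge n/2$. For some $t\le n+1$, the chain first reaches a level $\ge k^*$ at time $t$ with probability at least $\Pr(k_{n+1}=n)/(n+2)$. Given parents of level below $k^*$, the level of the child is a sum of independent bits with mean at most $k^*$. The same holds for $k_0$. Such a sum has a unimodal distribution whose mode is at most its mean rounded up (Darroch (1964)). Thus $k^*$ is the most likely of the values $k^*,\dots,n$, and we lose only a further factor $n+1$. □

In the real population, the individuals of a level are neither uniform nor independent. We show that they behave almost as if they were.

**Proof of Theorem 1.** Let $\mu_t$ be the empirical distribution of generation $t$. Let $\nu_t$ be the distribution from which its members are drawn, given the past, and put $\xi_t=\mu_t-\nu_t$. Since $f$ is separating, we have $w_t(x)=W_t(|x|)\mu_t(x)$ as distributions on strings, with $1-s\le W_t\le1+s$. Moreover, the law of the mate depends on $x$ only through $|x|$.

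*An identity for asymmetries.* Fix positions $i\ne j$, and let $x^\circ$ be $x$ with these two positions deleted. For $\varphi:\{0,1\}^{n-2}\to[-1,1]$ define

$$\langle\mu,\varphi\rangle=\sum_x\mu(x)(x_i-x_j)\varphi(x^\circ).$$

Given the parents, the bits of the child are independent. Therefore

$$\mathrm E\big((z_i-z_j)\varphi(z^\circ)\mid x,y\big)=\theta\,\frac{(x_i-x_j)+(y_i-y_j)}2\,\Psi(x^\circ,y^\circ),$$

where $\Psi(x^\circ,y^\circ)=\mathrm E(\varphi(z^\circ)\mid x,y)$. Both $\Psi$ and the law of $(x,y)$ are symmetric, so the two summands contribute equally in expectation. If $x_i\ne x_j$, then $|x|=|x^\circ|+1$. It follows that

$$\langle\nu_{t+1},\varphi\rangle=(1+s)\langle\mu_t,K_t\varphi\rangle,\qquad K_t\varphi(v)=\frac{\theta\,W_t(|v|+1)}{1+s}\,\mathrm E_y\Psi(v,y^\circ).$$

Here $y$ is the mate of a parent of level $|v|+1$. If this level is empty, we put $K_t\varphi(v)=0$. Since $\langle\nu_0,\varphi\rangle=0$ for all $\varphi$, iteration yields

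$$\langle\mu_t,\varphi\rangle=\sum_{u=0}^t(1+s)^{t-u}\langle\xi_u,K_uK_{u+1}\cdots K_{t-1}\varphi\rangle.\tag{4}$$

*A uniform bound on the sampling errors.* The function paired with $\xi_u$ in (4) depends on generation $u$ and on later generations. We remove this dependence by a union bound.

Call an operator *elementary* if it maps $\varphi$ to $v\mapsto b_{|v|}\,\varphi(G_{|v|}(v))$, where $b_k\in\{0,1\}$ and $G_k$ applies one of the four maps $\{0,1\}\to\{0,1\}$ in each coordinate. There are at most $4^{n^2}$ elementary operators, and this set does not depend on the run. Each $K_t$ is a convex combination of them. To see this, draw for every level a mate, a crossover mask, a mutation mask, and a bit with mean $\theta W_t/(1+s)\le1$.

Let $\mathcal H$ consist of the functions $\Pi^u\mathbf 1_k$ on the levels, for $0\le u\le n+1$ and $0\le k\le n$. Put $Q_h(x,y)=\mathrm E(h(|z|)\mid x,y)$. For $h\in\mathcal H$ and a string $x$ let

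$$\varphi_{x,h}(v)=\mathbf 1[\,|v|+1=|x|\,]\cdot\big(Q_h(x,10v)-Q_h(x,01v)\big),$$

where the two displayed bits occupy positions $i,j$.

Let $\eta=n^2/\sqrt N$. By Hoeffding's inequality, a fixed $[-1,1]$-valued function has $\xi_u$-integral larger than $\eta$ in absolute value with probability at most $2e^{-n^4/2}$. There are only $\exp(O(n^3))$ choices of $u\le n+1$, of $i,j,x,h$, and of a product $T$ of at most $n+1$ elementary operators. So with probability $1-\exp(-\Omega(n^4))$ all choices satisfy

$$|\xi_u(h)|\le\eta\qquad\text{and}\qquad|\langle\xi_u,T\varphi_{x,h}\rangle|\le\eta.$$

We assume this from now on. By convexity and (4), for all $t\le n+1$,

$$|\langle\mu_t,\varphi_{x,h}\rangle|\le\delta:=(n+2)(1+s)^{n+1}\eta.$$

*Comparison with the idealized chain.* For $|x|=k$ let $\Gamma(x)=\sum_{|y|=k}\mu_t(y)Q_h(x,y)$. Exchanging positions $i,j$ in both parents does not change $Q_h$. So if $x'$ is $x$ with these positions exchanged, then $\Gamma(x)-\Gamma(x')=\langle\mu_t,\varphi_{x,h}\rangle$.

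Any two strings of level $k$ are connected by at most $n/2$ exchanges. The average of $\Gamma$ over all strings of level $k$ is $\mu_t(k)\,\Pi h(k)$, where $\mu_t(k)$ is the mass of the level. Hence

$$\Gamma(x)\ge\mu_t(k)\,\Pi h(k)-n\delta/2.$$

Counting only the assortative matings, we obtain

$$\nu_{t+1}(h)\ge(1-r)(1-s)\sum_{k:\mu_t(k)>0}\ \sum_{|x|=k}\frac{\mu_t(x)}{\mu_t(k)}\Gamma(x)\ge(1-r)(1-s)\,\mu_t(\Pi h)-n^2\delta.$$

For a level $k^*$, take $t$ from Lemma 1 and iterate this inequality. This gives

$$\begin{aligned}\mu_t(k^*)&\ge((1-r)(1-s))^{n+1}\Pr(k_t=k^*)-(n+2)(n^2\delta+\eta)\\&=\Omega\big(4^{-(r+s)n}n^{-2-12\rho}\big)-O\big(n^6e^{sn}/\sqrt N\big).\end{aligned}$$

By (3), the right-hand side is positive. □

We apply this to two classical functions, both with optimum $1^n$. The function $\mathrm{TRAP}_n$ equals $n-|x|$, except for the value $n+1$ at $1^n$. The function $\mathrm{COUNT}_n$ counts the satisfied clauses of Papadimitriou's instance. These are the clauses $x_i$ and the clauses $x_i\vee\overline x_j\vee\overline x_k$ for all ordered triples of distinct indices. Up to an additive constant, its value on level $k$ is

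$$g(k)=k-k(k-1)(n-k).$$

**Corollary 1.** *Hypothesis 1 is false. Consider the algorithm with $a=1$, $p=1/n$, $N=n^{42}$, and linear ranking with pressure $1/n$. With probability $1-\exp(-\Omega(n^4))$, it evaluates $1^n$ within $O(n^{43})$ evaluations on every symmetric decreasing function. Within the same bounds it optimizes every separating function. This includes $\mathrm{TRAP}_n$ and, for $n\equiv0,1\pmod4$, also $\mathrm{COUNT}_n$.*

**Proof.** It remains to check that $\mathrm{COUNT}_n$ is separating for these $n$. If $g(k)=g(l)$ with $k\ne l$, then $k^2+kl+l^2=(n+1)(k+l-1)$. With $u=3k-n-1$ and $v=3l-n-1$ this becomes

$$u^2+uv+v^2=3(n+1)(n-2).$$

The left side is odd or divisible by $4$, while the right side is $2$ modulo $4$. □

The refutation does not depend on a specially chosen selection rule. Ordinary fitness-proportional selection has pressure at most $1/n$ on the decreasing function $n^2+n-|x|$.

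So far, mate choice has only tested fitness values for equality. If it may do more, the three criteria impose no superpolynomial restriction on the number of evaluations.

**Corollary 2.** *Let $F$ be a class of functions closed under the automorphisms of the cube. Suppose that some black box algorithm finds an optimum of each $f\in F$ within $q$ queries with probability at least $P$. Then there is a heuristic which does so within $O(qn^{44})$ evaluations with probability at least $P-qe^{-n}$, and which*

- *is invariant under the automorphisms of the cube,*
- *gives all members of a generation the same chance to be a parent, and*
- *creates children only by uniform crossover and mutation with $p=1/n$.*

*Its mating rule inspects the strings and the history.*

**Proof.** Let $N=n^{42}$. Choose a uniform automorphism $\pi$ and simulate the given algorithm on $f\circ\pi$. This ensures invariance.

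To answer a query $x$, first let every individual mate exactly once with itself, in random order, for $n^2$ generations. The population is then within total variation distance $Nne^{-2n}$ of $N$ independent uniform strings. Next run $n+1$ generations with uniform selection in which mates have equal distance to $\pi(x)$. By Theorem 1, applied to this distance in place of $f$, the point $\pi(x)$ is created and evaluated. The total failure probability is at most $e^{-n}$ per query. □

For example, a polynomial of degree $3$ is determined by its $O(n^3)$ values on the levels $0,\dots,3$. So one heuristic of this kind solves all MAX-3-SAT instances with polynomially many evaluations. As usual in black box optimization, computation between evaluations is not counted.

## 4 A Lower Bound Method for Algorithms with Crossover

The function $\mathrm{COUNT}_n$ increases from level $0$ to level $1$, so we work with a slightly larger class than the decreasing functions. Let $\ell(x)=\max(|x|,1)$. A separating function is *almost decreasing* if $\ell(x)<\ell(y)$ implies $f(x)>f(y)$. In Sections 4 and 5, $f$ is almost decreasing.

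We need a discrete form of a lemma of Khas'minskii (1959).

**Lemma 2.** *Let $Y_1,\dots,Y_m\ge0$ be adapted to a filtration $(\mathcal F_u)$, with $\mathrm E(\sum_{v\ge u}Y_v\mid\mathcal F_u)\le A$ for all $u$. Then $\mathrm E\exp(\sum_uY_u/(2A))\le2$.*

**Proof.** We have $(\sum_uY_u)^k\le k!\sum_{u_1\le\dots\le u_k}Y_{u_1}\cdots Y_{u_k}$. Successive conditioning bounds the expectation by $k!A^k$. Now sum the exponential series. □

The true pedigree of an individual depends on the fitness values. We replace it by a *shadow pedigree* which can be drawn before the run.

For each child $(t,j)$, draw in advance its mating type and two independent uniform indices $I,I'\in\{1,\dots,N\}$. If the type is not random mating, reset $I'=I$.

By monotonicity, $\ell$ under $w_{t-1}$ is stochastically at most $\ell$ under uniform selection. So the parent $x$ can be drawn, given $I$, in such a way that it has law $w_{t-1}$ and $\ell(x)\le\ell(X_{t-1,I})$. For a random mating, $y$ is obtained independently from $I'$ in the same way. For the other two types we have $|y|=|x|$. The law of the run is unchanged, and in all cases $\ell(y)\le\ell(X_{t-1,I'})$.

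Let $\zeta_{t,j}$ be $|X_{t,j}|$ minus its expectation given its true parents, and let $\zeta_{0,j}=|X_{0,j}|-n/2$. Define

$$S_{0,j}=\zeta_{0,j},\qquad S_{t,j}=\theta\,\frac{S_{t-1,I}+S_{t-1,I'}}2+\zeta_{t,j}.$$

For a fixed individual $(t,j)$, unfolding the recursion gives

$$S_{t,j}=\sum_{u=0}^t\sum_k\theta^{t-u}c_{u,k}\,\zeta_{u,k}.$$

Each $(c_{u,k})_k$ is a probability vector determined by the shadow pedigree of the generations after $u$. In population genetics such weights are called genetic contributions, and their squares govern inbreeding (Wray and Thompson (1990)). Let $d_{u,k}$ be the distance between the true parents of $X_{u,k}$, and put

$$V_{t,j}=\sum_{u=1}^t\theta^{2(t-u)}\sum_kc_{u,k}^2\,d_{u,k}.$$

**Lemma 3.** *Suppose that $A\ge n$ and $\mathrm E\exp(V_{t,j}/(2A))\le2$ for all $t,j$. Then the first $M$ search points include a remote one with probability at most $5M\exp(-\varepsilon n/(2\sqrt A))$.*

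**Proof.** Suppose that $|S_{t,j}|<\varepsilon n$ for the first $M$ individuals. Then $n/2+S_{t,j}\ge1$ for all of them. By (1) and the construction, induction gives $\ell(X_{t,j})\le n/2+S_{t,j}$. So none of them is remote.

Now fix $(t,j)$ and drop these indices. Condition on the entire shadow pedigree and reveal the individuals one at a time, first the true parents and then the bits. The coefficients $c_{u,k}$ are fixed, and (2) applies to each $\zeta_{u,k}$ with $u\ge1$. For generation $0$ the corresponding bound is $e^{\lambda^2n/8}$. Since $\rho\sum_{m\le t}\theta^{2m}\le n/2$, we obtain

$$\mathrm E\exp\big(\lambda S-\lambda^2(V/8+n)\big)\le1\qquad(|\lambda|\le1).$$

For $\lambda=\pm A^{-1/2}$, the Cauchy–Schwarz inequality gives

$$\mathrm E\,e^{\lambda S/2}\le\big(\mathrm E\,e^{(V/8+n)/A}\big)^{1/2}\le\sqrt{2e}.$$

Markov's inequality and a union bound finish the proof. □

**Theorem 2.** *Let $f$ be almost decreasing and $p>0$. Put*

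$$\Lambda=\min\Big\{n,\ \frac{\max\{\rho,\ r\min(n,\rho N)\}}{r+a}\Big\},$$

*with $\Lambda=n$ if $r+a=0$. For every monotone selection rule, the first $M$ search points include a remote one with probability at most $5M\exp(-\Omega(\sqrt\Lambda))$.*

**Proof.** If $r+a=0$, then $V_{t,j}=0$ and we take $A=n$. Otherwise $V_{t,j}\le\sum_uY_u$, where

$$Y_u=n\,\theta^{2(t-u)}\sum_kc_{u,k}^2\,\mathbf 1[(u,k)\text{ has random or assortative type}].$$

Reveal the shadow pedigree backward in time, and let $q_u=\sum_kc_{u,k}^2\le1$. In one backward step, each weight is cut into two halves with probability $r$. All resulting pieces then move to independent uniform indices. Hence

$$\mathrm E(q_{u-1}\mid c_u)\le(1-r/2)\,q_u+1/N.$$

After $m$ steps from any state, the expectation of $q$ is therefore at most $\min\{1,(1-r/2)^m+2/(rN)\}$. The types in generation $u$ are independent of $c_u$. Also, $Y_u\le n$ and $\sum_m\theta^{2m}\le1/(2p)$. So Lemma 2 applies to $Y_t,Y_{t-1},\dots,Y_1$ with

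$$A=n+n(r+a)\min\Big\{\frac1{2p},\ \frac2r+\frac1{rpN}\Big\}=O(n^2/\Lambda).$$

Now use Lemma 3. □

For $a=0$ and $N\ge1/p$, this proves the hypothesis with $\alpha=\beta=1/2$. These are the exponents that Droste, Jansen, and Wegener obtained without crossover.

## 5 Random Mating with Arbitrary Population Size and Monotone Selection

**Theorem 3 (Random Mating Theorem).** *Let $f$ be almost decreasing, $a=0$, and $n^{-1-1/120}\le p\le1/2$. For every $N$, every $r\in[0,1]$, and every monotone selection rule, the first $M$ search points include a remote one with probability at most $5M\exp(-\Omega(n^{1/120}))$.*

Theorem 2 leaves open the case of small populations, where the estimate $d_{u,k}\le n$ is too wasteful. We show that a small population loses its diversity even if selection tries to preserve it. Diversity spreads out the levels, and then any nonuniform monotone selection lowers the mean level. Since the mean level is bounded, this cannot happen too often.

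Let $\Delta_t$ be the Hamming diameter of generation $t$. Let $R_t$ be the difference between its largest and smallest $\ell$-value. In the next two lemmas we assume

$$a=0,\qquad r>0,\qquad 2\le N\le n^{1/40},\qquad\rho\le n^{1/60},$$

and we put $\Delta^*=n^{3/4}$, $R^*=\lceil n^{1/4}\rceil$, and $L=\lceil N\ln n\rceil+1$.

Suppose the chosen parents of a generation have diameter at most $\Delta$. The distance between two children is a sum of $n$ independent bits with mean at most $\Delta+2\rho$. By the maximal inequality for sub-Gaussian variables, the expected diameter of the children is at most

$$\Delta+2\rho+\sqrt{n\ln N}.\tag{5}$$

In a *neutral run*, the parents of generation $1$ are drawn from an arbitrary distribution $w$ on strings, and all later selection is uniform. The run *collapses* if there is some $t\in\{1,\dots,L\}$ with $\Delta_t\le\Delta^*$ and $R_u\ge R^*$ for all $1\le u<t$.

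**Lemma 4.** *Every neutral run collapses with probability at least $r/(16N^3)$.*

**Proof.** First suppose that two independent draws from $w$ have distance above $\Delta^*/4$ with probability at most $1/(4N^2)$. Then the parents of generation $1$ have diameter at most $\Delta^*/4$ with probability at least $1/2$. By (5) and Markov's inequality, $\Delta_1\le\Delta^*$ with probability at least $1/4$, and we are done.

Otherwise, the parents of $X_{1,1}$ have distance above $\Delta^*/4$ with probability at least $r/(4N^2)$. Fix any choice of all parents of generation $1$ with this property. The members of generation $1$ are now independent, and $\mathrm{Var}|X_{1,1}|\ge\Delta^*/16$. It suffices to show that the run collapses with conditional probability at least $1/(4N)$.

Let $\mathcal P$ record the indices of the parents in generations $2,\dots,L$. It is independent of all crossover and mutation masks. Let $\alpha_{t,j,l}$ be the probability, given $\mathcal P$, that a fixed position of $X_{t,j}$ is inherited from $X_{1,l}$. The average $\bar\alpha_t=N^{-1}\sum_j\alpha_{t,j,1}$ is a martingale in $[0,1]$ starting at $1/N$. By optional stopping, with probability at least $1/(2N)$ we have $\bar\alpha_t\ge1/(2N)$ for all $t\le L$.

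Fix such a $\mathcal P$ and some $t\le L$, and write $\alpha_j=\alpha_{t,j,1}$. The $n$ positions now evolve independently. Given generation $1$, bit $i$ of $X_{t,j}$ has expectation

$$\frac12+\theta^{t-1}\sum_l\alpha_{t,j,l}\Big(X_{1,l,i}-\frac12\Big),\tag{6}$$

and $\theta^{t-1}\ge1/2$. We give two lower bounds on $v_{jk}=\mathrm{Var}(|X_{t,j}|-|X_{t,k}|)$.

First, $v_{jk}$ is at least the variance of the conditional expectation given generation $1$. By (6),

$$v_{jk}\ge(\alpha_j-\alpha_k)^2\Delta^*/64.\tag{7}$$

Second, let $B\in\{-1,0,1\}$ be the difference of the two strings at one position. By (6), $|\mathrm EB|$ is at most the total variation distance of $\alpha_{t,j,\cdot}$ and $\alpha_{t,k,\cdot}$. This distance is at most $1-\min(\alpha_j,\alpha_k)$. Since also $|\mathrm EB|\le\mathrm EB^2$, we get $\mathrm{Var}\,B\ge\min(\alpha_j,\alpha_k)\,\mathrm EB^2$. Summing over the positions,

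$$v_{jk}\ge\min(\alpha_j,\alpha_k)\,\mathrm E\,d(X_{t,j},X_{t,k}).\tag{8}$$

Call $t$ *bad* if $\Delta_t>\Delta^*$ and $R_t<R^*$. If all pairs have expected distance below $\Delta^*/2$, then by Hoeffding's inequality $t$ is bad with probability at most $N^2e^{-\sqrt n/2}$.

Otherwise some pair has $v_{jk}=\Omega(\Delta^*/N^2)$. This follows from (8) if all $\alpha_j$ exceed $1/(4N)$. If they do not, it follows from (7), because their average is at least $1/(2N)$. By the Berry–Esseen theorem, a sum of independent $[-1,1]$-valued variables with variance $v$ lies in a given interval of length $b\ge1$ with probability $O(b/\sqrt v)$. So $t$ is bad with probability $O(R^*N/\sqrt{\Delta^*})=O(Nn^{-1/8})$. As $LNn^{-1/8}=o(1)$, with probability $1-o(1)$ no $t\le L$ is bad.

Finally, drop the conditioning on $\mathcal P$. At any position, two distinct children inherit from the same individual with probability $1/N$. Their expected distance $e_t$ thus satisfies $e_{t+1}\le(1-1/N)e_t+2\rho$. Hence $e_L\le1+2\rho L$, and

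$$\Pr(\Delta_L>\Delta^*)\le N^2e_L/\Delta^*=o(1/N).$$

If no generation is bad and $\Delta_L\le\Delta^*$, the run collapses. This has probability at least $(1-o(1))/(2N)\ge1/(4N)$. □

**Lemma 5.** *For every monotone selection rule and every history up to generation $t$, the conditional expectation of $\Delta_t+\dots+\Delta_{t+n-1}$ is at most*

$$A_0=O\big(n^{7/4}N^7(1+\rho)(\ln n)/r\big).$$

**Proof.** *The cost of selection.* In generation $u$, write $\ell_j=\ell(X_{u,j})$ and $w_j=w_u(j)$, and define

$$D_u=\sum_j\Big(\frac1N-w_j\Big)\ell_j=\frac1N\sum_{j<k}(w_j-w_k)(\ell_k-\ell_j).$$

All terms of the last sum are nonnegative. The mean level lies in $[0,n]$, and its expected change in step $u$ is at most $1+\rho-D_u$. Therefore

$$\mathrm E\sum_{u=t}^{t+2n-1}D_u\le n+2n(1+\rho).\tag{9}$$

If $R_u>0$, the largest weight is attained at an individual of smallest $\ell$-value, and the smallest weight at one of largest $\ell$-value. Hence $D_u\ge(w_{\max}-w_{\min})R_u/N$, and

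$$1-Nw_{\min}\le N(w_{\max}-w_{\min})\le N^2D_u/R_u.$$

A draw from $w_u$ can be realized as a uniform draw with probability $Nw_{\min}$, and a generation uses at most $2N$ draws. We may therefore begin step $u$ with a coin toss which declares it *disturbed* with probability at most $2N^3D_u/R_u$. An undisturbed step uses uniform selection.

*Attempts and rests.* Divide the time from $t$ on into attempts and rests, starting with an attempt. An attempt first makes one step with the current selection distribution. In each following generation $u$ it proceeds as follows.

- If $\Delta_u\le\Delta^*$, it ends with success, and a rest of $R^*$ generations begins.
- Otherwise, if $R_u<R^*$ or the attempt has made $L$ steps, it ends with failure.
- Otherwise it makes the next step. If this step is disturbed, the attempt ends and is called disturbed.

A new attempt starts after each rest and after each unsuccessful attempt.

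An attempt can be coupled with a neutral run so that they agree until the attempt ends or is disturbed. By Lemma 4, given the past, each attempt is successful or disturbed with probability at least $r/(16N^3)$.

Consider the attempts starting before time $t+n$. At most $n/R^*+1$ of them succeed. An attempt can only be disturbed at a step with $R_u\ge R^*$. So by (9), the expected number of disturbed attempts is $O(N^3(1+\rho)n/R^*)$. The expected number of all these attempts is therefore $O(N^6(1+\rho)n^{3/4}/r)$. Each contributes at most $nL$ to the sum of the diameters, which gives the stated bound for the attempts.

There are at most $n/R^*+1$ rests. By (5), each generation of a rest has expected diameter at most

$$\Delta^*+R^*\big(2\rho+\sqrt{n\ln N}\big)=O\big(n^{3/4}\sqrt{\ln n}\big).$$

So the rests contribute $O(n^{7/4}\sqrt{\ln n})$. □

**Proof of Theorem 3.** Let $\beta=1/120$, so that $\rho\ge n^{-\beta}$. If $N=1$, then $V_{t,j}=0$ and Lemma 3 applies with $A=n$. If $N\ge n^{3\beta}$ or $r\le\rho n^{-2\beta}$, then $\Lambda\ge n^{2\beta}$ and Theorem 2 applies.

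In the remaining case $2\le N<n^{3\beta}$ and $\rho n^{-2\beta}<r\le1$. In particular $\rho<n^{2\beta}$, so Lemma 5 is available. We have

$$V_{t,j}\le\sum_{u=0}^{t-1}\theta^{2(t-1-u)}\Delta_u.$$

Cut any final segment of this sum into blocks of at most $n$ generations, counted from the end. Since $\theta^{2n}\le e^{-4\rho}$, the conditional expectation of the segment is at most $A_0\sum_{m\ge0}e^{-4\rho m}\le A_0(1+1/\rho)$. Moreover,

$$(1+\rho)(1+1/\rho)/r\le(1+1/\rho)^2n^{2\beta}\le4n^{4\beta}.$$

Hence $A_0(1+1/\rho)=O(n^{7/4+25\beta}\ln n)$, which is at most $n^{2-2\beta}$. Apply Lemma 2, now forward in time, and then Lemma 3 with $A=n^{2-2\beta}$. □

**Corollary 3.** *Every algorithm covered by Theorem 3 finds the optimum of $\mathrm{TRAP}_n$ or of $\mathrm{COUNT}_n$ within $\exp(o(n^{1/120}))$ evaluations with probability at most $\exp(-\Omega(n^{1/120}))$.*

**Proof.** For $\mathrm{COUNT}_n$ we have $g(1)>g(0)>g(2)$, and

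$$g(k+1)-g(k)=k(3k+1-2n)+1<0\qquad(1\le k\le2n/3-1).$$

So for $\varepsilon=1/6$, each of the two functions agrees with an almost decreasing function on all points that are not remote. The runs on the original and the modified function agree up to the first generation containing a remote point. Theorem 3 now gives the claim. □

## 6 The Threshold Between the Two Behaviors

The counterexample uses little mutation, little random mating, and weak selection. For linear ranking and large populations, all three restrictions are needed, and all three have the same scale.

**Theorem 4.** *Consider linear ranking with pressure $s$. Let $a=1-r$, $p>0$, and $p,r,s\le1/2$.*

1. *If $(p+r+s)n\le n^{o(1)}$, then Hypothesis 1 fails for every $N\le\exp(n^{o(1)})$ satisfying (3), and such $N$ exist.*
2. *If $(p+r+s)n\ge n^\gamma$ for a constant $\gamma\in(0,1]$, then it holds with $\alpha=\beta=\gamma/2$ for every $N\ge\max(n,1/p)$.*

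**Proof.** Part 1 follows from Theorem 1. In part 2, Theorem 2 applies with $\Lambda=\max(pn,rn)$. So we may assume $sn\ge n^\gamma/3$. Let $f$ be decreasing. For nondecreasing $\phi$ and independent uniform members $x,y$ of generation $t$, linear ranking satisfies

$$\mathrm E_{w_t}\phi=\mathrm E\,\phi(|x|)-\frac s2\,\mathrm E\big|\phi(|x|)-\phi(|y|)\big|.\tag{10}$$

*The mean.* Let $m_t$ be the mean level under $w_t$. Condition on the earlier generations. The levels in generation $t$ are then independent copies of a variable $K$. By (10), $m_t$ is at most the average $U$, over all pairs of distinct individuals, of

$$h(K,K')=(K+K')/2-(s/4)|K-K'|\in[0,n].$$

Let $G=\mathrm E|K-K'|$. Then $\mathrm EU=\mathrm EK-sG/4$. Since $h$ is $1$-Lipschitz in each argument, the Efron–Stein inequality gives $\mathrm{Var}\,h\le2\,\mathrm{Var}K\le nG$.

The variable $U$ is an average of means of $b=\lfloor N/2\rfloor$ independent copies of $h$ (Hoeffding (1963)). Let $\lambda=sb/(4n)$. By convexity and the inequality $e^y\le1+y+y^2$ for $|y|\le1$,

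$$\mathrm E\,e^{\lambda m_t}\le\exp\big(\lambda\,\mathrm EU+\lambda^2nG/b\big)=e^{\lambda\mathrm EK}.$$

By (1), $\mathrm EK-n/2=\theta(m_{t-1}-n/2)$, and $\mathrm EK=n/2$ for $t=0$. Jensen's inequality and induction show that $\mathrm E\,e^{\lambda(m_t-n/2)}\le1$ unconditionally. Call $t$ *good* if $m_t\le(1/2+\varepsilon/4)n$. Each $t$ fails to be good with probability at most $e^{-\varepsilon sb/16}=\exp(-\Omega(n^\gamma))$.

*The upper tail.* Put

$$\kappa=s\varepsilon/8,\qquad\tau=\sqrt{\kappa/(2n)},\qquad\phi(k)=\exp\big(\tau\max\{0,\,k-(1+\varepsilon)n/2\}\big),$$

and let $Z_t$ be the average of $\phi$ over generation $t$. If $t$ is good, Markov's inequality shows that the individuals with $\phi=1$ have $w_t$-mass at least $\varepsilon/4$. They therefore form at least a fraction $\varepsilon/8$ of the generation. By (10), $\mathrm E_{w_t}\phi\le Z_t-\kappa(Z_t-1)$.

By (1), (2), and the convexity of $\phi$, a good $t$ satisfies

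$$\mathrm E(Z_{t+1}\mid\text{past})\le1+e^{\tau^2n}\,\mathrm E_{w_t}\phi\le2+(1-\kappa/2)Z_t.$$

Since $\mathrm EZ_0\le3$, we get $\mathrm E(Z_t\cdot\mathbf 1[\text{all }u<t\text{ are good}])\le4/\kappa$ for all $t$. The members of a generation are exchangeable. So a given individual is remote, with all earlier generations good, with probability at most

$$(4/\kappa)\,e^{-\tau\varepsilon n/2}=\exp(-\Omega(n^{\gamma/2})).$$

A union bound completes the proof. □

## 7 Conclusions

Unbiased operators, a preference for fit parents, and a preference for nearby children do not force a heuristic to follow the hints of a function. With weak selection and a large polynomial population, pairing parents of equal fitness is enough to reach every level of a separating function. With random pairing, the expectation of Droste, Jansen, and Wegener is correct for all generational genetic algorithms with uniform crossover, monotone selection, and $n^{-1-1/120}\le p\le1/2$. A definition of "reasonable" that makes their hypothesis true must therefore restrict the joint choice of parents or exclude weak selection.

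Our results leave open whether Theorem 3 extends to all smaller mutation probabilities, to overlapping generations, and to other crossover operators. We also expect that the exponent $1/120$ and the population size in (3) can be improved considerably.
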